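# COOLING CASCADES: THE EXACT PRICE OF UNKNOWN DIFFICULTY UNDER A PER-REQUEST COST CAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cascade with an exact verifier calls models until an answer is accepted or the request's budget runs out. The best order of calls depends on the difficulty of the request, which the cascade does not know, and on costs that it learns only by paying them. Certificate stopping therefore fits its order to data and leaves open how it compares with the best policy.

We derive an order and compare it, on every request, with an *oracle* that knows the difficulty and adapts to everything it observes. Our first theorem describes the oracle up to one call. A single index policy, given one extra call, fails no more often than the best adaptive policy, at all caps simultaneously. Our main theorem removes the knowledge of difficulty, assuming that harder requests are harder for every model. Suppose that the oracle fails with probability $f$ under cap $B$, and that the cascade must fail with probability at most $\varphi(f)$, for a concave $\varphi$. As calls become small relative to $B$, the multiple of $B$ that is sufficient, and in the worst case necessary, is
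$$J(\varphi)=\int_0^\infty \ln\frac{1}{\varphi(e^{-y})}\,\frac{dy}{y^2}.$$
A *cooling policy* attains this multiple. It never estimates difficulty and uses one curve per model.

For the guarantee $e^{\varepsilon}f+\delta$, the multiple is $\ln\ln(1/\delta)+\ln(1/\varepsilon)+o(1)$ as $\delta\to0$. For expected cost, the corresponding multiple is exactly $4$.

## 1 INTRODUCTION

A service that checks its answers with an exact verifier never has to deliver a wrong one. It can still run out of budget before any answer is accepted, and how often that happens depends on which models it calls and in what order. An easy request and a hard request need different orders. Routers try to tell them apart in advance (Ong et al., 2025), while cascades pay for calls until one works (Chen et al., 2024; Dekoninck et al., 2025). This paper determines how much a perfect router can save over the best cascade.

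**Ordering the calls.** For independent models with fixed costs $c$ and acceptance rates $q$, ascending order of $c/q$ minimizes expected cost (Mitten, 1960; Simon & Kadane, 1975). *Certificate stopping* (Anonymous, 2026) departs from that setting in three ways. The cost of each request is capped, realized costs are random and tied to the verdicts, and rejections are coupled through a latent difficulty.

**The remaining problem.** Anonymous (2026) decide when one more model lowers the expected cost, and show that choosing a set of models is NP-hard. Their portfolio theorem assumes fixed costs and independence. Their Lemma 8 shows that independence is optimistic under a monotone latent difficulty. They give no order rule and no comparison with unrestricted policies.

**Our approach.** We give each call an *index*, the number $\gamma$ that solves $\mathbb E[e^{\gamma\cdot\text{cost}};\ \text{rejected}]=1$. A change of measure then turns the failure probability of any adaptive policy into an expectation that can be bounded path by path. The index depends on the request, so a cascade cannot sort by it. The cooling policy instead lowers a target index as it spends, and always calls the unused model that meets the target on the largest fraction of requests.

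**Contributions.**

1) *An index rule for hard caps.* With known difficulty, the index policy with one extra call is at least as reliable as every adaptive policy (Theorem 1). Costs, verdicts and intermediate signals of a model may have any joint law, and generations may be paused and resumed. No policy has a smaller slack at all caps at once.

2) *The exact price of unknown difficulty.* The cooling policy meets the guarantee $\varphi$ on every request with $J(\varphi)$ times the oracle's cap, up to a logarithmic number of calls. No policy can use a smaller multiple on all instances (Theorem 2). The doubly logarithmic growth persists when only the average failure rate is compared (Corollary 3).

3) *The exact price in expected cost.* With a different schedule, the same policy spends at most four times the oracle's expected cost on every request, plus seven calls. The factor four is optimal (Theorem 4).

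**Scope.** Models are independent given the difficulty. The multiples $J(\varphi)$ and $4$ are exact when a call is small relative to the total spending, as in retry loops and long pipelines. The upper bounds hold for all call sizes, with explicit additive terms. We report no experiments.

## 2 ORDERING CERTIFIERS WHEN THE DIFFICULTY IS KNOWN

**Definition 1 (Setting).**

1) *Requests.* A request $x$ is drawn from a distribution $D$ with full support on a finite set $\mathcal X$. We identify requests that induce the same outcome laws, so $x$ may be read as the value of the latent difficulty.

2) *Certifiers.* There are $m$ certifiers, among them the large model. Each is a finite rooted tree whose leaves are marked *accepted* or *rejected*. One *step* at an inner node $v$ moves to a child $u$ with probability $P_x(u\mid v)$ and costs $c(u)>0$. No step leads to acceptance with probability one. Every root-to-leaf path costs at most $L$. Given $x$, the certifiers move independently.

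3) *Two special cases.* With *whole calls*, every tree has depth one, so certifier $i$ returns a cost $c_i$ and a verdict with an arbitrary joint law. With *token steps*, every step costs $1$, and a node may record the partial answer or any score of it.

4) *Policies.* A policy repeatedly chooses a certifier to step, or stops. It may use everything observed so far and private randomness. It stops at the first acceptance and *fails* if it stops without one. It *respects cap* $B$ if its total cost is at most $B$ with probability one.

5) *Oracle and blind policies.* An *oracle* knows $x$. We write $f_x^*(B)$ for the least failure probability of an oracle that respects cap $B$. A *blind* policy knows the instance, including $D$, but not $x$. □

A whole-call policy that cuts off its last call at the cap, as certificate stopping does, fails at least as often as one that lets that call finish. It is therefore covered by the comparisons below with $B+L$ in place of $B$.

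**The index.** Fix $x$ and omit it. For $\lambda\ge0$, put $V_\lambda=1$ on rejected leaves and $V_\lambda=0$ on accepted leaves. On inner nodes, put
$$U_\lambda(v)\triangleq\sum_u P(u\mid v)\,e^{\lambda c(u)}\,V_\lambda(u),\qquad V_\lambda(v)\triangleq\min\{1,U_\lambda(v)\}.\tag{1}$$
By induction from the leaves, $U_\lambda(v)$ is positive, continuous, strictly increasing and unbounded in $\lambda$, and $U_0(v)\le1$. The *index* $\gamma(v)$ is the unique solution of $U_\lambda(v)=1$, and bisection on (1) computes it to any precision. For a whole call, the index $\gamma_i(x)$ solves
$$\mathbb E_x\big[e^{\gamma_i(x)\,c_i}\,\mathbf 1\{i\text{ is rejected}\}\big]=1.\tag{2}$$
With a fixed cost it equals $-\ln(1-q)/c$, the density in Theorem 9 of Anonymous (2026).

**The rule.** Let $g(v)$ be the smallest index on the path from the root to the inner node $v$, including $v$. A node is *fresh* if it is a leaf or $g(v)=\gamma(v)$. A *segment* runs from one fresh node to the next, so a whole call is one segment. The *index policy* steps the unfinished certifier with the largest $g$, and breaks ties by a fixed order. Since $g$ is constant inside a segment, the policy switches certifiers only between segments.

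The upcoming Theorem 1 compares this rule, whose order does not depend on the cap, with all policies.

**Theorem 1 (One extra call).** *Fix a request $x$.*

*(i) For every $B>0$, the index policy that starts no segment after its spending reaches $B$ respects cap $B+L$ and fails with probability at most $f^*_x(B)$.*

*(ii) With token steps, let $T_\pi$ be the cost at which $\pi$ obtains an acceptance, with $T_\pi=\infty$ on failure. The uncapped index policy satisfies*
$$\Pr[T_{\mathrm{index}}>B+L-1]\le\Pr[T_\pi>B]\quad\text{for every policy }\pi\text{ and integer }B\ge1.$$
*For every integer $L\ge2$ there is an instance on which no policy has this property with $L-2$ in place of $L-1$.*

*(iii) With token steps, the index policy cut off at an integer cap $B$ fails with probability at most $f_x^*(B)/\omega$. Here $\omega$ is the least probability, over non-fresh nodes, that the segment in progress ends without acceptance, and $\omega=1$ if all nodes are fresh.*

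*Proof.* See Appendix A.2. □

The order $c/q$ has no such guarantee. Take many calls of cost $1$ that are rejected with probability $1/2$, and many calls of cost $3$ that are rejected with probability $e^{-\nu}$. That order starts with the cheap calls. To match the oracle at cap $3n$ it needs cap $n\nu/\ln2$, an unbounded multiple.

## 3 THE PRICE OF UNKNOWN DIFFICULTY

From here on, calls are whole and our policy is blind.

**Definition 2 (Graded instance).** Let $\mathcal X_i(\lambda)\triangleq\{x:\gamma_i(x)\ge\lambda\}$. An instance is *graded* if, for every $\lambda$, the sets $\mathcal X_1(\lambda),\dots,\mathcal X_m(\lambda)$ are totally ordered by inclusion. □

Monotone difficulty implies this condition. Suppose that $\Pr_x[i\text{ is rejected and }c_i>t]$ is a nondecreasing function of a real difficulty $z(x)$, for all $i$ and $t\ge0$. Then so is
$$\mathbb E_x[e^{\lambda c_i};\text{ rejected}]=\Pr\nolimits_x[\text{rejected}]+\int_0^\infty\lambda e^{\lambda t}\Pr\nolimits_x[\text{rejected},\,c_i>t]\,dt.$$
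Each $\mathcal X_i(\lambda)$ therefore consists of the requests up to some difficulty. With fixed costs, this is the hypothesis of Lemma 8 of Anonymous (2026). It allows the ranking of the certifiers to change with difficulty any number of times.

**The rule.** Let $q_i(\lambda)\triangleq D(\mathcal X_i(\lambda))$. A *schedule* is a nonincreasing function $\theta:[0,\infty)\to[0,\infty]$.

> **Cooling policy.** Having spent $t$, call the unused certifier with the largest $q_i(\theta(t))$.

The curve $q_i$ concerns certifier $i$ alone. The rule needs no joint statistics of two certifiers and no ordering of the requests.

**The price under a cap.** A *guarantee* is a concave nondecreasing function $\varphi:[0,1]\to[0,1]$ with $\varphi(0)=\delta\in(0,1)$ and $\varphi(e^{-\varepsilon})=1$ for some $\varepsilon>0$. A policy *meets $\varphi$ against cap $B$* if it fails with probability at most $\varphi(f_x^*(B))$ on every request $x$. Define
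$$\psi(y)\triangleq-\ln\varphi(e^{-y}),\qquad J(\varphi)\triangleq\int_0^\infty\frac{\psi(y)}{y^2}\,dy.$$

**Theorem 2 (Exact price under a cap).** *Let $\varphi$ be a guarantee.*

*(i) For all $B,L>0$ there are a schedule and a stopping point, depending only on $\varphi$, $B$ and $L$, such that on every graded instance the cooling policy meets $\varphi$ against cap $B$ and respects the cap*
$$J(\varphi)\cdot B+L\cdot\Big(3+\ln\Big(1+\frac{B\ln(1/\delta)}{\varepsilon L}\Big)\Big).\tag{3}$$

*(ii) For every integer $B\ge1$ and every $K<J(\varphi)\cdot B$, there is an instance with unit costs and monotone difficulty on which no blind policy that respects cap $K$ meets $\varphi$ against cap $B$. This part holds for every nondecreasing $\varphi:(0,1]\to(0,1]$, even when $J(\varphi)=\infty$.*

*Proof.* See Appendices B.2 and C.1. □

The ratio of (3) to $B$ tends to $J(\varphi)$ as $B/L\to\infty$, so the two parts match. For $\varphi(f)=\min\{1,e^\varepsilon f+\delta\}$, Appendix B.2 shows that
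$$J(\varphi)\le\ln\Big(1+\frac{\ln(1/\delta)}{\varepsilon}\Big),\tag{4}$$
and that the difference vanishes as $\delta\to0$ with $\varepsilon$ fixed. For example, a multiple of $3.05$ secures twice the oracle's failure probability plus $10^{-6}$. Without the additive term the integral diverges. No fixed multiple of the cap keeps every request within a constant factor of the oracle's failure probability.

The upcoming Corollary 3 shows that averaging over requests does not remove the double logarithm.

**Corollary 3 (Value of a perfect router).** *Let $\delta^*\triangleq\mathbb E_{x\sim D}[f_x^*(B)]$. The worst-case multiple of $B$ that a blind policy needs on graded instances to reach average failure probability $2\delta^*$ is $(1+o(1))\ln\ln(1/\delta^*)$. Here $B/L\to\infty$ first and then $\delta^*\to0$.*

*Proof.* See Appendix C.2. □

**The price in expected cost.** A policy is *exhaustive* if it continues until an answer is accepted or every certifier has been used. Let $\mathrm{OPT}_x$ be the least expected cost of an exhaustive oracle.

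**Theorem 4 (Exact price in expected cost).** *On every graded instance and every request $x$, the exhaustive cooling policy with $\theta(t)=2/t$ has expected cost at most $4\cdot\mathrm{OPT}_x+7L$. Conversely, for all $0<\beta<4$ and $\kappa\ge0$ there is an instance with unit costs and monotone difficulty on which every exhaustive blind policy has expected cost above $\beta\cdot\mathrm{OPT}_x+\kappa$ on some $x$.*

*Proof.* See Appendices B.3 and C.3. □

Theorems 2 and 4 separate the two kinds of cost guarantee. Knowing the difficulty is worth a bounded factor in expected cost. Under a cap, its worth grows without bound with the required reliability, but only as $\ln\ln(1/\delta)$.

The upcoming Proposition 5 relaxes the hypotheses of Theorem 2.

**Proposition 5 (Three extensions).**

*(i) Inexact indices. Suppose that numbers $\hat\gamma_i(x)$ satisfy Definition 2, and that $\hat\gamma_i(x)\le\gamma_i(x)\le\rho\,\hat\gamma_i(x)$. Then Theorem 2(i) holds for the cooling policy built from $\hat\gamma$, with $\rho B$ in place of $B$ in (3). The instance itself need not be graded.*

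*(ii) Several domains. If $\mathcal X$ splits into $w$ classes, each graded, then $w$ times the cap (3) suffices. No cap below $w\cdot J(\varphi)\cdot B$ suffices on all such instances.*

*(iii) A pausing oracle. Suppose that generations consist of token steps and reveal only their length and verdict. Let the library hold $B$ independent whole calls for each model and each generation cap, and let it be graded. Then Theorem 2(i) also holds against an oracle that may draw any number of independent generations and pause, resume or abandon each at any step.*

*Proof.* See Appendix C.4. □

## 4 RELATED WORK

**Index rules.** The Gittins index minimizes the expected cost of the first success (Gittins, 1979; Dumitriu et al., 2003), and Denardo et al. (2007) give indices for a fixed exponential utility. Our running minimum $g$ adapts the prevailing charge of Weber (1992). Equation (2) is the Cramér–Lundberg equation, which with its exponential tilt is the classical tool for tails of restarted jobs (Asmussen et al., 2008). The step we add is to tilt each segment by its own root, so that one measure serves all policies and all caps. Optimality in stochastic order is known under monotone hazard rates (Righter & Shanthikumar, 1989). Theorem 1 needs no such condition.

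**Hard caps.** For whole calls with fixed costs, Theorem 1(i) reduces to the greedy knapsack bound, used in this form by Wang et al. (2021). With random completion times, Shperberg et al. (2019) and Elboher et al. (2023) maximize the chance of a timely success by greedy heuristics, and by dynamic programming in special cases. Stochastic knapsack algorithms approximate an expected additive reward (Dean et al., 2008; Li & Yuan, 2013), which does not control a small failure probability.

**Unknown difficulty.** The closest work is on probing for a minimum. With fixed costs and monotone difficulty, the average failure probability of a set is the expected minimum of independent variables. For values in $\{0,\dots,M\}$, Goel et al. (2010) come within $1+\varepsilon$ of the best fixed set with $O(\log\log M)$ times the budget. Wang et al. (2021) obtain a factor $4$ against adaptive probing with the same order of budget. A doubly logarithmic upper bound thus has precedent. Theorem 2 allows random costs, holds on each request against an oracle, and identifies the exact constant with a matching lower bound.

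Greedy ordering is within a factor $4$ of the best *fixed* schedule *on average*, under arbitrary dependence (Feige et al., 2004; Streeter & Smith, 2008). Theorem 4 assumes gradedness and uses a stronger benchmark. Chawla et al. (2021) treat mixtures of product distributions against the best policy that does not know the component. Guarantees against a distribution-aware policy on each instance are known for restarts, with a logarithmic factor (Luby et al., 1993), and for ranking and verifying samples from one model, with a factor $154$ (Dughmi et al., 2026).

## 5 LIMITATIONS AND CONCLUSION

**Limitations.** The curves $q_i$ are assumed known. Proposition 5(i) tolerates multiplicative error in the indices, but we give no sample complexity. The lower bounds are worst-case statements, and a particular library may cost less. When the cap is one call to the large model, so that $L=B$, Theorem 1(i) may double the cap and the additive terms of Theorems 2 and 4 are substantial. We do not determine the exact constants in that regime, or for unknown difficulty with generations that can be paused but not resampled.

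**Conclusion.** Under monotone difficulty, the order of a verified cascade can be derived. One index describes the best capped policy up to a single call. Lowering a target for that index replaces knowledge of the difficulty, at the least possible worst-case price both under a cap and in expected cost.

## A PROOFS OF THE RESULTS OF SECTION 2

In Appendices A and B the request $x$ is fixed. A randomized policy is a mixture of deterministic ones, so lower bounds on the oracle need only be proved for deterministic policies.

### A.1 A measure without acceptances

Put $W(v)\triangleq V_{g(v)}(v)$ on inner nodes, $W=1$ on rejected leaves and $W=0$ on accepted leaves. Recall that $V_\lambda(v)=U_\lambda(v)$ for $\lambda\le\gamma(v)$, and $V_\lambda(v)=1$ for $\lambda\ge\gamma(v)$. Away from accepted leaves, $0<W\le1$, and $W=1$ at fresh nodes, including all roots.

For a child $u$ of $v$ we have $V_{g(v)}(u)=W(u)$. This is immediate if $u$ is a leaf. If $\gamma(u)\ge g(v)$, it holds because $g(u)=g(v)$. If $\gamma(u)<g(v)$, both sides equal $1$. Since $g(v)\le\gamma(v)$, equation (1) gives
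$$W(v)=\sum_uP(u\mid v)\,e^{g(v)c(u)}\,W(u).\tag{5}$$
Hence
$$Q(u\mid v)\triangleq P(u\mid v)\,e^{g(v)c(u)}\,\frac{W(u)}{W(v)}$$
is a transition law. Under $Q$, the certifiers move independently by this law and are never accepted. A step from $v$ to $u$ has *rate* $g(v)$ and *charge* $g(v)c(u)$.

Draw the complete path of every certifier under $Q$, and let $C$ be the total cost of these paths. Lay all their steps on $[0,C)$ in nonincreasing order of rate, each occupying an interval as long as its cost. Let $h(t)$ be the rate at position $t$, with $h=0$ on $[C,\infty)$. Put
$$H(t)\triangleq\int_0^th(s)\,ds,\qquad G_x(B)\triangleq\mathbb E_Q\big[e^{-H(B)}\big].$$
Any set of steps of total cost at most $t$ has total charge at most $H(t)$.

**Lemma 6 (Change of measure).** *Let $\mathfrak h$ be a history of a deterministic policy that contains no acceptance. Let $R$ be its total charge and $v_1,\dots,v_m$ the nodes that it reaches. Then*
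$$\Pr\nolimits_P[\mathfrak h]=\Pr\nolimits_Q[\mathfrak h]\cdot\frac{e^{-R}}{\prod_iW(v_i)}.\tag{6}$$
*Consequently $f_x^*(B)\ge G_x(B)$.*

*Proof.* Under either measure, the probability of $\mathfrak h$ is the product of its transition probabilities. The ratios of $W$ telescope along each certifier's path, which starts at a root with $W=1$. This gives (6).

Summing (6) over the terminal histories without acceptance shows that the failure probability is $\mathbb E_Q[e^{-R}/\prod_iW(v_i)]$. If the policy respects cap $B$ under $P$, then by (6) it does so under $Q$, and so $R\le H(B)$. Since $W\le1$, the failure probability is at least $G_x(B)$. □

### A.2 Proof of Theorem 1 (one extra call)

Rates are nonincreasing along each path. Under $Q$, the index policy therefore takes the steps in nonincreasing order of rate, and its charge after spending $t$ is exactly $H(t)$.

*(i)* The last segment starts before $B$ and costs at most $L$. Under $Q$, the policy stops with all certifiers at fresh nodes, having spent at least $B$ or taken every step. Thus $\prod_iW(v_i)=1$ and $R\ge H(B)$. By Lemma 6, its failure probability is at most $G_x(B)\le f^*_x(B)$.

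*(ii)* With integer costs, the policy of (i) spends at most $B-1+L$. Any $\pi$ cut off at $B$ respects cap $B$, so $f_x^*(B)\le\Pr[T_\pi>B]$. This proves the inequality.

For tightness, fix $\eta>0$ with $L\eta^2<1$. For $j=1,\dots,L$, let certifier $j$ take exactly $j$ steps, reveal nothing before its last step, and be rejected with probability $\eta^{2^j}$. Suppose that $\pi$ has the property with slack $L-2$. Comparing it with the policy that runs certifier $j$ gives
$$\Pr[T_\pi>j+L-2]\le\eta^{2^j}.$$
The run of $\pi$ in which every answer is rejected depends only on its random seed. Let $E_j$ be the set of seeds for which that run completes no certifier numbered $j$ or higher by cost $j+L-2$. Then
$$\Pr[T_\pi>j+L-2]\ge\Pr[E_j]\prod_{1\le i<j}\eta^{2^i}=\Pr[E_j]\cdot\eta^{2^j-2},$$
so $\Pr[E_j]\le\eta^2$. Some seed therefore lies in no $E_j$.

The run of this seed completes certifier $L$. Let $b$ be the highest-numbered certifier completed earlier, with $b=0$ if there is none. The first completion of a certifier numbered $b+1$ or higher is then that of certifier $L$, at cost at least $b+L$. So the seed lies in $E_{b+1}$, a contradiction.

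*(iii)* At the cutoff, $R=H(B)$ and at most one certifier is at a non-fresh node $v$. By (5), $W(v)\ge\sum_uP(u\mid v)W(u)$. Iterating to the end of the segment shows that $W(v)$ is at least the probability that the segment ends without acceptance. Hence $W(v)\ge\omega$, and Lemma 6 bounds the failure probability by $G_x(B)/\omega$. □

## B PROOFS OF THE UPPER BOUNDS OF SECTION 3

With whole calls, call $i$ has rate $\gamma_i=\gamma_i(x)$ and charge $\gamma_ic_i$, and the product in (6) equals $1$. The measure $Q$ depends on $x$ but appears only in the analysis.

### B.1 The charge of a cooling policy

Gradedness is used only through the following property.

> (∗) If some unused certifier has $\gamma_i\ge\theta(t)$, then so does the certifier that the cooling policy calls at spending $t$.

To see this, note that the sets $\mathcal X_i(\theta(t))$ of the unused certifiers are nested and that $D$ has full support. A set of largest probability therefore contains all the others.

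Fix costs $c_1,\dots,c_m$ drawn under $Q$, and run the cooling policy until every certifier is used. Let $R(t)$ be the total charge of the calls that start before spending $t$. For $d\in[0,\infty]$, define
$$A(d)\triangleq\sum_{i:\gamma_i>d}\gamma_ic_i,\qquad s(d)\triangleq\inf\{s\ge0:\theta(s)\le d\},$$
with $\inf\emptyset=\infty$. An integral whose lower limit exceeds its upper limit is read as zero.

**Lemma 7 (Last missed target).** *For every $0<t\le C$ there is $d\in[0,\infty]$ such that*
$$R(t)\ge A(d)+\int_{s(d)+L}^{t}\theta(s)\,ds.$$

*Proof.* Say that a call starting at $s$ is *good* if its index is at least $\theta(s)$. Since $\theta$ is nonincreasing, the charge of a good call is at least the integral of $\theta$ over the interval that the call occupies. The calls that start before $t$ cover $[0,t)$. If all of them are good, take $d=\infty$.

Otherwise, let $s_0<t$ be the start of the last of them that is not good. Let $d$ be the largest index among the certifiers unused just before that call. By (∗), $d<\theta(s_0)$, and hence $s(d)\ge s_0$.

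Every certifier with index above $d$ was called before $s_0$, and these calls contribute $A(d)$. The calls that start after $s_0$ and before $t$ are good and cover $[s_0+L,t)$. They contribute at least the stated integral. The two groups are disjoint. □

### B.2 Proof of Theorem 2(i) (price under a cap)

**Properties of $\psi$.** Write $\Lambda\triangleq\ln(1/\delta)$ and $\psi(\infty)\triangleq\Lambda$. The function $\psi$ is nondecreasing, vanishes on $[0,\varepsilon]$ and is at most $\Lambda$. Concavity and $\varphi(0)\ge0$ give $\varphi(e^{-y}f)\ge e^{-y}\varphi(f)$. Therefore
$$\psi(y+y')\le y+\psi(y')\quad\text{for }y,y'\ge0,\qquad\text{and in particular}\quad\psi(y)\le y.\tag{7}$$

**The schedule.** Put $\lambda_-\triangleq\varepsilon/B$ and $\lambda_+\triangleq\lambda_-+\Lambda/L$, and define
$$b(\lambda)\triangleq\begin{cases}0,&\lambda<\lambda_-,\\ \psi(B\lambda)+L\lambda,&\lambda_-\le\lambda<\lambda_+,\\ \Lambda+L\lambda_+,&\lambda\ge\lambda_+.\end{cases}$$
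This function is nondecreasing and right-continuous. So $\mu(d\lambda)\triangleq db(\lambda)/\lambda$ is a finite measure on $[\lambda_-,\lambda_+]$. By Fubini's theorem, its mass $K$ satisfies
$$K=\int_0^\infty\frac{b(\lambda)}{\lambda^2}\,d\lambda\le B\,J(\varphi)+L\ln\frac{\lambda_+}{\lambda_-}+\frac{\Lambda}{\lambda_+}+L\le B\,J(\varphi)+L\Big(2+\ln\Big(1+\frac{B\Lambda}{\varepsilon L}\Big)\Big).$$

On $[0,K)$, let $\theta$ be a nonincreasing function with values in $[\lambda_-,\lambda_+]$ that carries Lebesgue measure to $\mu$. Put $\theta=0$ on $[K,\infty)$. The policy starts calls while its spending is below $K$. It spends less than $K+L$, which is at most (3).

By construction,
$$\int_{s(d)}^K\theta(s)\,ds=\int_{[0,d]}\lambda\,\mu(d\lambda)=b(d),$$
and $\theta\le\min\{d,\lambda_+\}$ to the right of $s(d)$. Removing an initial interval of length $L$ thus lowers the integral by at most $L\min\{d,\lambda_+\}$. For $d\ge\lambda_-$ this gives
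$$\int_{s(d)+L}^K\theta(s)\,ds\ge\psi(Bd).\tag{8}$$
For $d<\lambda_-$, inequality (8) holds because its right side is zero.

**The pathwise bound.** We claim that $R(K)\ge\psi(H(B))$ for every realization of the costs.

If $K>C$, every call is made, and $R(K)\ge H(B)\ge\psi(H(B))$ by (7).

If $K\le C$, take $d$ from Lemma 7. The calls with index above $d$ have total charge $A(d)$, and all other calls have rate at most $d$. Hence $H(B)\le A(d)+Bd$. By (8) and (7),
$$R(K)\ge A(d)+\psi(Bd)\ge\psi\big(A(d)+Bd\big)\ge\psi(H(B)).$$

**Averaging.** By (6), the claim, Jensen's inequality and Lemma 6, the failure probability is
$$\mathbb E_Q\big[e^{-R(K)}\big]\le\mathbb E_Q\big[\varphi(e^{-H(B)})\big]\le\varphi\big(G_x(B)\big)\le\varphi\big(f^*_x(B)\big).\tag{9}$$
This proves Theorem 2(i). □

**Proof of (4).** For $\varphi(f)=\min\{1,e^\varepsilon f+\delta\}$ we have $\psi(y)\le\bar\psi(y)\triangleq\min\{(y-\varepsilon)_+,\Lambda\}$. Integration by parts gives
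$$\int_0^\infty\frac{\bar\psi(y)}{y^2}\,dy=\int_\varepsilon^{\varepsilon+\Lambda}\frac{dy}y=\ln\Big(1+\frac\Lambda\varepsilon\Big).$$
The difference $\bar\psi-\psi$ vanishes on $[0,\varepsilon]$ and is at most $\ln(1+e^{-|y-\varepsilon-\Lambda|})$ elsewhere. By dominated convergence, its integral against $y^{-2}$ tends to zero as $\Lambda\to\infty$. □

### B.3 Proof of the upper bound of Theorem 4 (expected cost)

Put $I\triangleq\int_0^Ce^{-H(t)}\,dt$.

**The oracle.** An exhaustive policy spends more than $t$ whenever the calls that it starts at or before $t$ are all rejected and cost more than $t$ in total. Under $Q$ this event is $\{t<C\}$, and those calls cost at most $t+L$. By (6), the event has probability at least $\mathbb E_Q[e^{-H(t+L)}\mathbf 1\{t<C\}]$ under $P$. Integrating over $t$ gives
$$\mathrm{OPT}_x\ge\mathbb E_Q[I]-L.\tag{10}$$

**The cooling policy.** Let $S$ be the spending at which its last call starts, so that its cost is at most $S+L$. For $t>0$, we have $S\ge t$ exactly when all calls started before $t$ are rejected and some certifier remains unused. By (6),
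$$\Pr[S\ge t]\le\mathbb E_Q\big[e^{-R(t)}\mathbf 1\{t<C\}\big].$$
We will prove the pathwise inequality
$$\int_0^Ce^{-R(t)}\,dt\le4I+2L.\tag{11}$$
With (10), it bounds the expected cost by $4(\mathrm{OPT}_x+L)+2L+L$, as required.

**Proof of (11).** Fix the costs and put $k(\sigma,t)\triangleq\min\{1,\sigma^2/t^2\}$. For $\theta(t)=2/t$ we have $s(d)=2/d$. Lemma 7 therefore gives, for each $t\le C$, some $d$ with
$$e^{-R(t)}\le e^{-A(d)}\,k(2/d+L,t).$$
Let $Y\ge0$ be an auxiliary random variable with $\Pr[Y\le d]=e^{-A(d)}$ for all $d\ge0$. Since $k$ is nondecreasing in $\sigma$, the right side is at most $\mathbb E[k(2/Y+L,t)]$, which does not depend on $d$.

The integral $\int_0^Ck(\sigma,t)\,dt$ equals $2\sigma-\sigma^2/C$ for $\sigma\le C$, and equals $C$ otherwise. It is $2$-Lipschitz in $\sigma$. Hence
$$\int_0^Ce^{-R(t)}\,dt\le2L+C\cdot\Pr\Big[Y\le\frac2C\Big]+\mathbb E\Big[\frac4Y-\frac4{CY^2};\ Y>\frac2C\Big].$$

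Let $[0,\ell)$ be the interval on which $h>2/C$, and put $p\triangleq e^{-H(\ell)}=\Pr[Y\le2/C]$. The atom of $Y$ at a rate $\gamma>0$ equals $\int_{\{h=\gamma\}}h\,e^{-H}$. The last bound therefore equals
$$2L+pC+4\int_0^\ell e^{-H}-\frac4C\int_0^\ell\frac{e^{-H}}h.$$
Since $\int_0^\ell h\,e^{H}\le1/p$, the Cauchy–Schwarz inequality gives $\int_0^\ell e^{-H}/h\ge p\ell^2$. It remains to show that
$$pC-\frac{4p\ell^2}C\le4\int_\ell^Ce^{-H}.$$
If $\ell\ge C/2$, the left side is at most zero. If $\ell<C/2$, we use $h\le2/C$ on $[\ell,C)$ to get
$$4\int_\ell^Ce^{-H}\ge4p\int_0^{C/2}e^{-2u/C}\,du=2(1-e^{-1})\,pC\ge pC.\qquad\square$$

## C LOWER BOUNDS AND EXTENSIONS

**The ladder.** Fix rates $0<\lambda_1<\dots<\lambda_N$ in geometric progression with ratio $r>1$. There are $M$ certifiers of each type $j\in\{1,\dots,N\}$. Each costs $1$ and reveals only its verdict. On request $k\in\{1,\dots,N\}$, a certifier of type $j$ is rejected with probability $e^{-\lambda_j}$ if $j\le k$, and with probability $1$ otherwise. The difficulty $z=-k$ is monotone. If $M\ge B$, then $f_k^*(B)=e^{-B\lambda_k}$.

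Fix a blind policy and $t\ge0$. Its run in which every answer is rejected depends only on its seed. Let $n_j$ be the expected number of calls of type $j$ among the first $\lfloor t\rfloor$ calls of that run, and put
$$F_t(\lambda)\triangleq\sum_{j:\lambda_j\le\lambda}\lambda_jn_j.$$
Then
$$\Pr\nolimits_k[\text{no acceptance by cost }t]\ge e^{-F_t(\lambda_k)},\qquad\int_0^\infty\frac{F_t(\lambda)}{\lambda^2}\,d\lambda=\sum_jn_j\le t.\tag{12}$$
The first relation is Jensen's inequality over the seed. The second follows by integrating term by term.

### C.1 Proof of Theorem 2(ii)

Let $M\ge B$, and let a blind policy respect cap $K$ and meet $\varphi$. By (12), $F_K(\lambda_k)\ge\psi(B\lambda_k)$ for all $k$. Hence $F_K(\lambda)\ge\psi(B\lambda/r)$ on $[\lambda_1,\lambda_N]$, and
$$K\ge\int_{\lambda_1}^{\lambda_N}\frac{\psi(B\lambda/r)}{\lambda^2}\,d\lambda=\frac Br\int_{B\lambda_1/r}^{B\lambda_N/r}\frac{\psi(y)}{y^2}\,dy.$$
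The right side tends to $B\,J(\varphi)$ as $r\to1$, $\lambda_1\to0$ and $\lambda_N\to\infty$. If $K<B\,J(\varphi)$, some finite ladder therefore admits no such policy. □

### C.2 Proof of Corollary 3

For the upper bound, apply Theorem 2(i) with $\varphi(f)=\min\{1,\tfrac32f+\tfrac12\delta^*\}$ and average over requests. By (4), $J(\varphi)\le\ln\ln(1/\delta^*)+O(1)$.

For the lower bound, let $\Lambda$ be large and put $N\triangleq\lceil(\ln\Lambda)^2\rceil$. Take the ladder with $M\ge B$ in which $y_k\triangleq B\lambda_k$ runs from $y_1=\ln(2N)$ to $y_N=\Lambda$. Let $D(k)$ be proportional to $e^{y_k}$. Every request then contributes $\delta^*/N$ to $\delta^*$, and
$$e^{-\Lambda}\le\delta^*\le Ne^{-\Lambda}.$$

A policy with cap $K$ and average failure probability at most $2\delta^*$ fails on request $k$ with probability at most $2Ne^{-y_k}$. By (12), $F_K(\lambda_k)\ge y_k-y_1$. Integrating this step function against $\lambda^{-2}$ gives
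$$K\ge\sum_{k=2}^N\frac{y_k-y_{k-1}}{\lambda_k}=B\,(N-1)\Big(1-\frac1r\Big).$$
Here $(N-1)\ln r=\ln(\Lambda/y_1)=(1-o(1))\ln\Lambda$, and $r\to1$. Therefore $K\ge(1-o(1))\,B\ln\ln(1/\delta^*)$. □

### C.3 Proof of the lower bound of Theorem 4

Choose $r>1$ and $\xi>0$ with $\beta r<4-2\xi$. Take the ladder with $\lambda_N=1$ and a small $\lambda_1=\eta$, to be fixed last. For $\lambda\in[\eta,1]$, let $k(\lambda)$ be the largest $k$ with $\lambda_k\le\lambda$.

An oracle that calls type $k$ first has expected cost at most $1/(1-e^{-\lambda_k})+NMe^{-M\eta}$. Choose $M>2/\eta$ so large that the second term is at most $1$. Then
$$\mathrm{OPT}_{k(\lambda)}\le r/\lambda+2.\tag{13}$$

For $t>0$, put $w_t(\lambda)\triangleq\min\{1,4/(t\lambda)^2\}$. The tangent line of $F\mapsto e^{-F}$ at the point where $e^{-F}=w_t$ gives
$$e^{-F_t}\ge w_t\big(1+\ln(1/w_t)\big)-w_tF_t.$$
By (12), the integral of $w_tF_t$ over $(0,\infty)$ is at most $4/t$. The integral of the first term is
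$$\frac2t\Big(1+\int_1^\infty\frac{1+2\ln y}{y^2}\,dy\Big)=\frac8t.$$
By scaling, there is $n\ge1$, depending only on $\xi$, such that the interval $[2/(nt),\,2n/t]$ carries at least $(8-2\xi)/t$ of this integral. For $2n\le t\le2/(n\eta)$, that interval lies in $[\eta,1]$, and so
$$\int_\eta^1e^{-F_t(\lambda)}\,d\lambda\ge\frac{4-2\xi}{t}.$$

Let $T$ be the cost of an exhaustive blind policy. For these $t$ the library is not yet exhausted, so $\Pr_{k(\lambda)}[T>t]\ge e^{-F_t(\lambda)}$ by (12). Integrating over $t$ gives
$$\int_\eta^1\mathbb E_{k(\lambda)}[T]\,d\lambda\ge(4-2\xi)\ln\frac1{n^2\eta}.$$
If $\mathbb E_k[T]\le\beta\cdot\mathrm{OPT}_k+\kappa$ held for all $k$, then by (13) the left side would be at most $\beta r\ln(1/\eta)+2\beta+\kappa$. Since $\beta r<4-2\xi$, this is impossible for small $\eta$. □

### C.4 Proof of Proposition 5

*(i)* In Lemma 7, define good calls and the level $d$ through $\hat\gamma$. Let $A(d)$ be the true charge of the calls with $\hat\gamma_i>d$. The proof is unchanged, because $\gamma_i\ge\hat\gamma_i$. All other calls have rate at most $\rho d$, so $H(B)\le A(d)+\rho Bd$. The schedule built for $\rho B$ satisfies (8) with $\psi(\rho Bd)$ on the right. The pathwise bound and (9) follow as before.

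*(ii)* Run the cooling policies of the $w$ classes one after another. When one of them asks for a call already made, give it the recorded outcome. The combination fails only if the policy of the true class fails, and it costs at most $w$ times (3).

For the converse, take $w$ disjoint ladders in which the certifiers of each ladder are always rejected on the requests of the others. The run in which every answer is rejected is common to all of them. Appendix C.1 applies to the expected number of calls made in each ladder, and these numbers add.

*(iii)* For one generation with total cost $c$, unrolling (1) gives
$$U_\lambda(\text{root})=\min_{t\ge1}\mathbb E\big[e^{\lambda\min\{c,t\}};\ \text{not accepted by step }t\big].$$
The expectation on the right is the one in (2) for the whole call with generation cap $t$. So the index of the root is at most $\gamma^*$, the largest whole-call index in the library.

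Every rate of the pausing oracle is therefore at most $\gamma^*$. It can start at most $B$ generations, so Lemma 6 applies, and it fails with probability at least $e^{-B\gamma^*}$. The library contains $B$ calls of index $\gamma^*$, each of cost at least $1$. For the library, $G_x(B)$ thus equals $e^{-B\gamma^*}$. The bound $\varphi(G_x(B))$ in (9) proves the claim. □
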